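\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{mainthm}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\zhat}{\widehat{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Distributionally Robust Linear Regression\\ With Heterogeneity in Place of Rank}
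\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a faster algorithm for group distributionally robust least squares. For $m$ groups with stacked design matrix $A$, Manoj and Patel find a $(1+\eps)$-optimal solution with $\Ot(r^{1/3}\eps^{-2/3})$ linear-system-solves, where $r=\min\{\rank(A),m\}$. They ask about complexity measures other than the rank. We bound the complexity by the heterogeneity of the groups. Let $\kappa\le r$ measure how much their covariances differ, and let $\zeta\le1$ measure how much their best predictors disagree. Without knowing either number, our algorithm uses
\[
\Ot\Big(\big(\kappa(1+\zeta/\eps)\big)^{1/3}+\min\big\{(\kappa\cdot\rank(A))^{1/7},\,m^{1/3}\big\}\Big)
\]
solves of the same form. This is at most $\Ot((r/\eps)^{1/3})$ on every instance. If polylogarithmically many of the solves may have many right-hand sides, the second term disappears and the rate is free of the dimension. For groups with comparable covariances, we prove matching upper and lower bounds for deterministic algorithms.
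\end{abstract}

\tableofcontents

\section{Introduction}

A regression model is often fitted once and then used on many populations, such as regions, hospitals or demographic groups. A small average error can hide a large error on one of them. Group distributionally robust optimization guards against this by minimizing the loss of the worst-off group \cite{SKHL20}.

Suppose group $i\in[m]$ has a design matrix $A_i\in\R^{n_i\times d}$ and responses $b_i\in\R^{n_i}$, with the usual factor $1/\sqrt{n_i}$ absorbed into both. Stack these into $A\in\R^{n\times d}$ and $b\in\R^n$. The problem is
\begin{equation}\label{eq:objective}
\opt:=\min_{x\in\R^d}F(x),\qquad F(x):=\max_{i\in[m]}\ell_i(x),\qquad \ell_i(x):=\norm{A_ix-b_i}_2^2 .
\end{equation}
We count \emph{linear-system-solves}. Each one solves $A^\top BAx=v$ for one vector $v$ and one block-diagonal $B$ with blocks of size $n_i\times n_i$. Put $r:=\min\{\rank(A),m\}$. Manoj and Patel \cite[Theorem 1]{MP26} reach relative error $\eps$ with $\Ot(r^{1/3}\eps^{-2/3})$ solves, by running an accelerated ball method in a geometry given by block Lewis weights. The known methods leave room for improvement in three ways.

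\paragraph{The rank is paid even when the groups are alike.} Block Lewis weights sum to at least $\rank(A)$. This is so even if all groups have the same covariance, when \eqref{eq:objective} is essentially a minimum enclosing ball problem.

\paragraph{One ellipsoid serves every accuracy.} The geometry in \cite{MP26} is fixed at the start. The sublevel sets of $F$ change shape as the level approaches $\opt$, and a fixed ellipsoid fits them less and less well.

\paragraph{Interior point methods also pay for the dimension.} The log barrier takes $\Ot(\sqrt m)$ iterations. Writing \eqref{eq:objective} as a semidefinite program and using the recent barrier of Song and Zhang \cite{SZ26} gives $\Ot(\sqrt{\rank(A)})$ iterations. These bounds are polylogarithmic in $1/\eps$, but neither improves when the groups resemble each other.

\subsection{Our Results}

Groups can differ in their features and in how the responses depend on the features. We use one parameter for each. Let $\Sigma_i:=A_i^\top A_i$ and $c_i:=\min_x\ell_i(x)$.

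\begin{definition}[Heterogeneity]\label{def:het}
The covariate heterogeneity $\kappa$ and the response heterogeneity $\zeta$ are
\[
\kappa:=\max_{S\subseteq[m]}\ \sum_{i\in S}\Big\lVert A_i\Big(\sum_{j\in S}\Sigma_j\Big)^{+}A_i^\top\Big\rVert_{\op},
\qquad
\zeta:=\frac1{\opt}\,\min_{x}\max_{i\in[m]}\big(\ell_i(x)-c_i\big).
\]
We set $\zeta=0$ if $\opt=0$.
\end{definition}

In any collection of groups, a typical group's covariance is at most $O(\kappa)$ times the average covariance. The number $\zeta$ is the smallest worst-group excess loss of a single model, as a fraction of $\opt$.

We always have $\kappa\le r$ and $\zeta\le1$, and $\kappa$ can be far smaller than $r$ (Lemma~\ref{lem:kappa}). If the groups form $k$ clusters, with covariances within a constant factor inside each cluster, then $\kappa=O(k)$. If each group has $k\gtrsim\log m$ samples from a common Gaussian design, then $\kappa=O(1+d/k)$ with high probability, whatever the responses.

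\begin{mainthm}[Robust regression]\label{thm:main}
Let $0<\eps,\delta\le1/2$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} with sketched scores returns $\xhat$ with $F(\xhat)\le(1+\eps)\opt$ after
\begin{equation}\label{eq:main}
\Ot\bigg(\Big(\kappa\Big(1+\frac\zeta\eps\Big)\Big)^{1/3}+\min\Big\{(\kappa\cdot\rank(A))^{1/7},\ m^{1/3}\Big\}\bigg)
\end{equation}
linear-system-solves. The algorithm is not given $\kappa$ or $\zeta$. On every instance, \eqref{eq:main} is $\Ot((r/\eps)^{1/3})$.
\end{mainthm}

Here $\Ot$ hides powers of $\log(m/(\eps\delta))$. Our guarantee is for squared losses, so it implies the guarantee for their square roots in \cite{MP26}.

The second term in \eqref{eq:main} comes from estimating $m$ operator norms with few right-hand sides. A \emph{block leverage computation} takes a positive diagonal $W$ and returns the matrices $A_i(A^\top WA)^{-1}A_i^\top$ for all $i$. It needs one factorization of $A^\top WA$, applied to many right-hand sides.

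\begin{mainthm}[A dimension-free rate]\label{thm:free}
Algorithm~\ref{alg:main} with exact scores is deterministic and returns $\xhat$ with $F(\xhat)\le(1+\eps)\opt$. It uses $\Ot\big((\kappa(1+\zeta/\eps))^{1/3}\big)$ linear-system-solves and $O(\log^2m\,\log(m/\eps))$ block leverage computations.
\end{mainthm}

Both theorems are proved in Section~\ref{sec:min}. Table~\ref{tab} compares them with earlier bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
\textbf{Algorithm}&\textbf{Every instance}&\textbf{$\kappa=O(1)$ and $m\ge d$}\\
\midrule
Interior point, log barrier&$m^{1/2}$&$m^{1/2}$\\
Interior point, barrier of \cite{SZ26}&$d^{1/2}$&$d^{1/2}$\\
Block Lewis weights \cite{MP26}&$r^{1/3}\eps^{-2/3}$&$d^{1/3}\eps^{-2/3}$\\
\textbf{Theorem~\ref{thm:main}}&$r^{1/3}\eps^{-1/3}$&$d^{1/7}+(\zeta/\eps)^{1/3}$\\
\textbf{Theorem~\ref{thm:free}}&$r^{1/3}\eps^{-1/3}$&$1+(\zeta/\eps)^{1/3}$\\
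\bottomrule
\end{tabular}
\caption{Iteration counts for \eqref{eq:objective} up to logarithmic factors, with $d=\rank(A)$. The last row includes polylogarithmically many block leverage computations.}\label{tab}
\end{table}

In the worst case we save a factor $\eps^{-1/3}$ over \cite{MP26}. The leading term also has $\kappa$ where theirs has $r$. Our bounds are below the interior point bound $\sqrt r$ whenever $\kappa(1+\zeta/\eps)\ll r^{3/2}$. This holds for all instances if $\eps\gg r^{-1/2}$, and for bounded $\kappa$ if $\eps\gg r^{-3/2}$. The corresponding range for \cite{MP26} is $\eps\gg r^{-1/4}$.

\paragraph{Matching bounds for comparable groups.} Call an instance \emph{$(K,\zeta_0)$-comparable} if $\Sigma_i\preceq K\Sigma_j$ for all $i,j$, and the algorithm is given $K$ and a number $c$ with $(1-\zeta_0)\opt\le c\le\min_ic_i$. Such an instance has $\kappa\le K$ and $\zeta\le\zeta_0$. When $\zeta_0=1$ one can always take $c=0$.

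In the \emph{query model}, the algorithm knows $b$ and the dimensions. It learns about $A$ only by asking for $Ax$, for $A^\top y$, or for $(A^\top BA)^{-1}v$ with $B\succ0$. All other computation is free.

\begin{mainthm}[The deterministic complexity for comparable groups]\label{thm:tight}
Let $K\ge2$ and $0<5\eps\le\zeta_0\le1$. Consider finding $\xhat$ with $F(\xhat)\le(1+\eps)\opt$ on $(K,\zeta_0)$-comparable instances.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} with explicit scores does so deterministically with $(K\zeta_0/\eps)^{1/3}\,\mathrm{polylog}(Km/\eps)$ queries.
\item[(b)] Every deterministic algorithm needs at least $\lfloor\frac1{28}(K\zeta_0/\eps)^{1/3}\rfloor$ queries on some instance with $n,d\le\mathrm{poly}(K/\eps)$. This holds even if $B$ need not be block-diagonal.
\end{enumerate}
\end{mainthm}

\begin{remark}[Other work, and arithmetic]
Each block of $B$ that we use is a multiple of the identity plus a matrix of rank at most two. The algorithm of Theorem~\ref{thm:main} can be run with $\Ot(\mathrm{nnz}(A)+n)$ further operations per solve on average. Like \cite{MP26}, we assume exact arithmetic.
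\end{remark}

\subsection{Prior Results, Connections, and Open Problems}

\paragraph{Ball acceleration and regression.} Our inner solver is that of Carmon, Jambulapati, Jiang, Jin, Lee, Sidford and Tian \cite{CJJ20}. Jambulapati, Liu and Sidford \cite{JLS22} combined it with Lewis weights to solve $\ell_\infty$ regression with $\Ot(d^{1/3}\eps^{-2/3})$ solves. The closest work to ours is \cite{MP26}, which extends this to groups using the weights of \cite{MO25}. We take from \cite{MP26} the idea that a softmax of smoothed Euclidean norms is quasi-self-concordant. For minimum enclosing ball, an $\eps^{-1/3}$ term obtained by ball acceleration already appears in the running time of \cite{CJJS24}.

\paragraph{Rounding and centers.} Asymmetry-dependent forms of John's theorem \cite{BF08,BK15,XF26} show that a body of asymmetry $s$ in $\R^d$ has an ellipsoidal rounding of ratio $\sqrt{ds}$. This explains our worst-case exponent, although our proofs do not use it. Alternately lowering a level and recentering is the method of centers, as in Renegar \cite{Ren88}. Lee and Sidford \cite{LS19} use weighted centers to remove the dependence on the number of constraints. We use a few uniformly weighted centers instead.

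\paragraph{Sensitivities, regret and sketching.} The sum that defines $\kappa$ is a total sensitivity in the sense of Langberg and Schulman \cite{LS10}. That uniform weights control a constant fraction of the data is a familiar principle in row sampling \cite{CLM15}. The numerator of $\zeta$ is the minimax regret studied by Agarwal and Zhang \cite{AZ22}. Two-sided sketches for operator norms are known; see \cite{LW16}. Our lower bound uses a resisting oracle and a chain of constraints in the tradition of \cite{NY83}. Kornowski and Shamir \cite{KS25} prove a lower bound of this kind for matrix games under matrix-vector queries. Our adversary must also answer linear-system-solves.

\paragraph{Open problems.} We do not know whether the second term of \eqref{eq:main} is needed. Theorem~\ref{thm:tight}(b) covers neither randomized algorithms nor block leverage computations, so it does not show that Theorems~\ref{thm:main} and~\ref{thm:free} are optimal in their own models. It would also be useful to have bounds in terms of $\kappa$ and $\zeta$ for the interpolating objectives of \cite{MP26}.

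\subsection{Paper Outline}

Section~\ref{sec:overview} explains the ideas and states the algorithm. Section~\ref{sec:het} collects facts about $\kappa$ and $\zeta$. Sections~\ref{sec:center} and~\ref{sec:scores} analyze the two subroutines. Section~\ref{sec:min} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound.

\section{Technical Overview}\label{sec:overview}

\paragraph{Notation.} We assume $m\ge2$. By restricting to the row space of $A$, we assume $\rank(A)=d$. If $\opt=0$, ordinary least squares solves the problem, so we assume $\opt>0$. Fix a minimizer $x^\star$ of $F$. We write $\norm z_M=(z^\top Mz)^{1/2}$, and $\avg_{i\in U}$ for the uniform average over $U$. For positive semidefinite $P$ and $H$, let $\Lambda(P,H)$ be the least $\lambda\ge0$ with $P\preceq\lambda H$. The summands in the definition of $\kappa$ are $\Lambda(\Sigma_i,\sum_{j\in S}\Sigma_j)$.

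For a level $L>\opt$, define the sublevel set, the gap and the slacks by
\[
\cC_L:=\{x:F(x)\le L\},\qquad\Delta:=L-\opt,\qquad s_i(x):=L-\ell_i(x).
\]
At a base point $x$ with $F(x)<L$, define the linear maps
\[
a_i(z):=\frac{\ip{A_ix-b_i,A_iz}}{s_i(x)},\qquad v_i(z):=\frac{A_iz}{\sqrt{s_i(x)}} .
\]
Expanding the square gives
\begin{equation}\label{eq:slack}
\frac{s_i(x+z)}{s_i(x)}=1-2a_i(z)-\norm{v_i(z)}_2^2 .
\end{equation}
The \emph{local matrix} $N_i(x)$ is defined by $z^\top N_i(x)z=a_i(z)^2+\norm{v_i(z)}_2^2$. Its unit ball is, up to a factor of two, the set of steps that group $i$ tolerates in both directions.

\subsection{Rounding the Sublevel Sets}

The algorithm lowers $L$ in phases and maintains an ellipsoidal approximation of $\cC_L$.

\begin{definition}[Rounding]\label{def:round}
Let $F(x)<L$, let $R\ge1$, and let $E=A^\top WA$ for a positive diagonal $W$. The triple $(x,E,R)$ is a rounding of $\cC_L$ if
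\begin{enumerate}
\item[(R1)] $\norm{y-y'}_E\le1$ for all $y,y'\in\cC_L$, and
\item[(R2)] $N_i(x)\preceq R^2E$ for all $i\in[m]$.
\end{enumerate}
\end{definition}

With a rounding, ball acceleration solves the problems we need over $\cC_L$ in $\Ot(R^{2/3})$ solves. Take $\opt=1$ and $L=1+\eps$. In the norm $\max_i\norm{A_iz}_2$, the set $\cC_L$ lies between balls of radii $\Omega(\eps)$ and $O(1)$ around $x^\star$. Replacing that norm by one fixed ellipsoid gives a ratio of about $\sqrt d/\eps$, which is the source of the rate in \cite{MP26}. But the asymmetry of $\cC_L$ is only $O(1/\eps)$, so a ratio of $\sqrt{d/\eps}$ is possible. We construct roundings with $R^2$ about $\kappa(1+\zeta/\eps)$.

\subsection{Centering and Peeling}

A good ellipsoid needs weights on the groups that suit the current point. It also needs a point that is central for those weights. We avoid this circular requirement by treating a constant fraction of the groups at a time.

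\begin{definition}[Center]\label{def:center}
Let $\emptyset\ne U\subseteq[m]$. A point $\xhat$ with $F(\xhat)<L$ is a center of $\cC_L$ for $U$ if, for all $y,y'\in\cC_L$,
\begin{equation}\label{eq:center}
\avg_{i\in U}\frac{s_i(y)}{s_i(\xhat)}\le24
\qquad\text{and}\qquad
\avg_{i\in U}\frac{\norm{A_i(y-y')}_2^2}{s_i(\xhat)}\le96 .
\end{equation}
\end{definition}

The second inequality says that $\cC_L$ has constant diameter in the norm of $H=\avg_{i\in U}\Sigma_i/s_i(\xhat)$. We show that most $i\in U$ satisfy $N_i(\xhat)\preceq\Ot(\kappa(1+\zeta/\eps))H$. We remove these groups from $U$ and compute a new center for the rest.

After $O(\log m)$ steps, every group has been removed at some center. Slacks are concave, so the average of the centers serves all groups at once, with a loss of only logarithmic factors. The old rounding determines the cost of computing the centers. It does not affect the bound on the new ratio, so errors do not build up across phases.

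\subsection{Deciding Which Groups to Remove}

To remove group $i$ we need a \emph{score}, meaning a number $t_i\ge0$ with $N_i(\xhat)\preceq t_iH$. The best score is an operator norm, and running the power method for every group would take at least $m$ solves. The usual leverage score sketch estimates a trace, which would bring back the dimension. We sketch on both sides with $k$ Gaussian vectors. For a typical group the error is then about $\sqrt{\kappa d/k}$. Balancing the $k$ solves for the sketch against the cube root of this error gives $k=(\kappa d)^{1/7}$.

\subsection{Algorithm for Distributionally Robust Regression}

Algorithm~\ref{alg:main} puts these steps together. Its three versions differ only in Line~\ref{line:score}, which uses the exact, sketched or explicit scores of Lemma~\ref{lem:scores}.

\begin{algorithm}[H]
\caption{\textsf{PeeledMinMax}: solves \eqref{eq:objective} to relative error $\eps$}\label{alg:main}
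\begin{algorithmic}[1]
\State $x\gets(A^\top A)^{-1}A^\top b$. If $F(x)=0$, return $x$.
\State $L\gets2F(x)$ and $E\gets A^\top A/(4mL)$.
\Loop\Comment{One phase.}
\State $U\gets[m]$ and $J\gets0$.
\While{$U\neq\emptyset$}
\State $J\gets J+1$.
\State $x_J\gets x$ in the first phase. In later phases, $x_J\gets$ the center for $U$ from Lemma~\ref{lem:center}.
\State $H_J\gets E+\avg_{i\in U}\Sigma_i/s_i(x_J)$.
\State Compute scores $t_i$ with $N_i(x_J)\preceq t_iH_J$ for $i\in U$.\label{line:score}
\State $\theta_J\gets(4\avg_{i\in U}\sqrt{t_i})^2$ and $\tau_J\gets4\avg_{i\in U}1/s_i(x_J)$.
\State Remove from $U$ every $i$ with $t_i\le\theta_J$ and $1/s_i(x_J)\le\tau_J$.\label{line:remove}
\EndWhile
\State $x\gets\frac1J\sum_jx_j$, \ $E\gets\frac1{97J}\sum_jH_j$, \ $R\gets40\,(J^3\max\{1,\theta_1,\dots,\theta_J\})^{1/2}$.\label{line:avg}
\State If $192J\,(L-F(x))\le\eps L$, return $x$.\label{line:stop}
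\State $L\gets(L+F(x))/2$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{The Heterogeneity Parameters and their Properties}\label{sec:het}

We first justify the bounds on $\kappa$ and $\zeta$ quoted in the introduction.

\begin{lemma}\label{lem:kappa}
The following hold.
\begin{enumerate}
\item[(a)] $1\le\kappa\le\min\{d,m\}$ and $0\le\zeta\le1$.
\item[(b)] If $[m]$ splits into $k$ classes with $\Sigma_i\preceq K\Sigma_j$ for all $i,j$ in the same class, then $\kappa\le kK$.
\item[(c)] If each group has $k\ge64\ln(2m)$ rows, and all rows are independent draws from one nondegenerate centered Gaussian distribution, then $\kappa\le32+16d/k$ with probability at least $1-1/m$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Write $\Sigma_S=\sum_{j\in S}\Sigma_j$.

(a) For $i\in S$, the term $\Lambda(\Sigma_i,\Sigma_S)$ is at most $1$. It is also at most $\tr(\Sigma_S^+\Sigma_i)$, and these traces sum to $\rank(\Sigma_S)\le d$. A singleton with $\Sigma_i\neq0$ shows $\kappa\ge1$. For $\zeta$, use $0\le c_i\le\ell_i(x)$ and take $x=x^\star$.

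(b) If $i\in S$ belongs to the class $C$, then $\Sigma_S\succeq|S\cap C|\,\Sigma_i/K$. So each class contributes at most $K$.

(c) An invertible change of variables preserves $\kappa$, so assume the entries are standard normal. For an $N\times d$ standard Gaussian matrix, each of the bounds $\sigma_{\max}\le\sqrt N+\sqrt d+t$ and $\sigma_{\min}\ge\sqrt N-\sqrt d-t$ fails with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. Hence $\norm{\Sigma_i}_\op\le2d+8k$ for all $i$, and $\Sigma_S\succeq(|S|k/4)I$ for all $S$ with $|S|k\ge16d$, except with probability
\[
me^{-k/2}+\sum_{s\ge1}m^se^{-sk/32}\le1/m .
\]
For such $S$, the sum in Definition~\ref{def:het} is at most $32+8d/k$. For all other $S$, it is at most $|S|<16d/k$.
\end{proof}

The parameter $\zeta$ enters through the next lemma. The largest possible slack of group $i$ is $L-c_i$, and one point attains a fixed fraction of it for all groups.

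\begin{lemma}\label{lem:deep}
There is $y\in\cC_L$ with $L-c_i\le(1+\zeta\opt/\Delta)\,s_i(y)$ for all $i\in[m]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:deep}]
Let $x^\circ$ attain the minimum that defines $\zeta$. Put $\alpha=\Delta/(\Delta+\zeta\opt)$ and $y=(1-\alpha)x^\star+\alpha x^\circ$. Since $s_i$ is concave,
\[
s_i(y)\ge(1-\alpha)\Delta+\alpha(L-c_i-\zeta\opt)=\alpha(L-c_i)\ge0 .\qedhere
\]
\end{proof}

\section{Computing Centers}\label{sec:center}

This section proves the following lemma.

\begin{lemma}\label{lem:center}
Given a rounding $(x,E,R)$ of $\cC_L$ and a nonempty $U\subseteq[m]$, we can deterministically compute a center for $U$ with $R^{2/3}\,\mathrm{polylog}(mR)$ linear-system-solves.
\end{lemma}

We define an unconstrained objective and show that its nearly stationary points are centers. We then check that ball acceleration applies to it. Throughout, $a_i$ and $v_i$ are taken at the base point $x$, and $M:=R^2E$.

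\subsection{The Centering Objective}

Define
\[
\omega(z):=\max_{i\in[m]}\Big(a_i(z)+\sqrt{a_i(z)^2+\norm{v_i(z)}_2^2}\Big).
\]
This function is nonnegative and positively homogeneous. Its $i$th term is at most $1$ exactly when $2a_i(z)+\norm{v_i(z)}_2^2\le1$. So by \eqref{eq:slack}, $\omega(z)\le1$ if and only if $x+z\in\cC_L$. Condition (R1) now gives
\begin{equation}\label{eq:gauge}
\norm z_M\le R\,\omega(z)\quad\text{for all }z .
\end{equation}
With $\beta:=1/(6+6\ln m)$, we smooth $\omega$ by setting
\[
\gamma_i(z):=a_i(z)+\sqrt{a_i(z)^2+\norm{v_i(z)}_2^2+\beta^2},\qquad
\Gamma(z):=\beta\ln\sum_{i=1}^me^{\gamma_i(z)/\beta}.
\]
Then $\Gamma$ is convex, and $\omega\le\Gamma\le\omega+\beta+\beta\ln m=\omega+1/6$.

Let $\psi:\R\to\R$ satisfy $\psi(0)=0$ and $\psi'(a)=a+\sqrt{1+a^2}$. As $a\to-\infty$, it behaves like $-\frac12\ln|a|$. So it rewards slack as a log barrier does, but it is smooth everywhere. Our objective is
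\[
\varphi(z):=\avg_{i\in U}\psi(a_i(z))+3\Gamma(z).
\]

\begin{lemma}\label{lem:stationary}
If $\norm{\nabla\varphi(\zhat)}_{M^{-1}}\le1/R$, then $\omega(\zhat)\le1/2$ and $\xhat=x+\zhat$ is a center for $U$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
Put $\widehat a_i=a_i(\zhat)$ and $p_i=\psi'(\widehat a_i)>0$. Since $p_i^2=1+2p_i\widehat a_i$, we have $p_i\widehat a_i\ge-1/2$. For any $z$, inequality \eqref{eq:gauge} and the convexity of $\Gamma$ give
\begin{align*}
-\omega(z)-\omega(\zhat)\le\ip{\nabla\varphi(\zhat),z-\zhat}
&\le\avg_{i\in U}p_i\big(a_i(z)-\widehat a_i\big)+3\Gamma(z)-3\Gamma(\zhat)\\
&\le\avg_{i\in U}p_ia_i(z)+1+3\omega(z)-3\omega(\zhat).
\end{align*}
Rearranging,
\begin{equation}\label{eq:stat}
2\omega(\zhat)-\avg_{i\in U}p_ia_i(z)\le1+4\omega(z).
\end{equation}
Taking $z=0$ gives $\omega(\zhat)\le1/2$. Thus $x+2\zhat\in\cC_L$, that is, $\widehat a_i+\norm{v_i(\zhat)}_2^2\le1/4$ for every $i\in[m]$. In particular $\widehat a_i\le1/4$ and $p_i\le2$. Also
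\[
1/p_i=\sqrt{1+\widehat a_i^2}-\widehat a_i\le1+|\widehat a_i|-\widehat a_i\le2(3/4-\widehat a_i).
\]
By \eqref{eq:slack}, it follows that
\[
\frac{s_i(\xhat)}{s_i(x)}\ge\frac34-\widehat a_i\ge\frac1{2p_i}>0\quad\text{for all }i\in[m].
\]
So $F(\xhat)<L$.

Now let $y=x+z\in\cC_L$. By \eqref{eq:slack}, $s_i(y)+\norm{A_iz}_2^2=s_i(x)(1-2a_i(z))$, and this is nonnegative. Using \eqref{eq:stat} with $\omega(z)\le1$,
\[
\avg_{i\in U}\frac{s_i(y)+\norm{A_i(y-x)}_2^2}{s_i(\xhat)}\le2\avg_{i\in U}p_i\big(1-2a_i(z)\big)\le2(2+2\cdot5)=24 .
\]
This gives the first inequality in \eqref{eq:center}. The second follows from $\norm{A_i(y-y')}_2^2\le2\norm{A_i(y-x)}_2^2+2\norm{A_i(y'-x)}_2^2$.
\end{proof}

\subsection{Calculus for the Centering Objective}

In this subsection, subscripts $u$ and $h$ denote directional derivatives. A smooth convex $f$ is \emph{$\mu$-smooth} in $\norm\cdot_M$ if $f_{uu}\le\mu\norm u_M^2$. It is \emph{$\nu$-quasi-self-concordant} if $|f_{uuh}|\le\nu\norm h_Mf_{uu}$. Both are required at all points and for all $u,h$. The composition lemma of \cite{MP26} is stated for $u=h$. The solver we cite needs independent directions, so we give a full proof.

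\begin{lemma}\label{lem:qsc}
In $\norm\cdot_M$, the function $\varphi$ is $(2+15/\beta)$-smooth and $(8/\beta)$-quasi-self-concordant.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:qsc}]
By scaling, let $\norm u_M=\norm h_M=1$. By (R2), the linear map $T_iz=(a_i(z),v_i(z))$ satisfies $\norm{T_iz}_2\le\norm z_M$.

\emph{The scalar terms.} We have $\psi''(a)=\psi'(a)/\sqrt{1+a^2}\in(0,2)$ and $\psi'''(a)=(1+a^2)^{-3/2}$. Since $1/\psi'(a)\le2\sqrt{1+a^2}$, we get $0<\psi'''\le2\psi''$. So $\psi\circ a_i$ is $2$-smooth and $2$-quasi-self-concordant.

\emph{The smoothed norms.} Fix $i$ and write $\gamma_i=a_i+\rho$, where $\rho=(\norm{T_iz}_2^2+\beta^2)^{1/2}\ge\beta$. Differentiating $\rho^2$ gives
\[
\rho\rho_u=\ip{T_iz,T_iu},\qquad
\rho\rho_{uu}=\norm{T_iu}_2^2-\rho_u^2,\qquad
\rho\rho_{uuh}=-\rho_h\rho_{uu}-2\rho_u\rho_{uh}.
\]
The first identity gives $\rho_u^2\le(1-\beta^2/\rho^2)\norm{T_iu}_2^2\le1$. The second then gives $\beta^2\rho_u^2/\rho^3\le\rho_{uu}\le1/\rho$. The same bounds hold for $h$. By Cauchy--Schwarz for the Hessian, $|\rho_{uh}|\le\sqrt{\rho_{uu}/\rho}$. Therefore
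\[
|\rho_{uuh}|\le\frac{\rho_{uu}}\rho+\frac2\rho\cdot\frac{\rho^{3/2}\sqrt{\rho_{uu}}}\beta\cdot\sqrt{\frac{\rho_{uu}}\rho}\le\frac3\beta\rho_{uu}.
\]
Dropping the index $i$, we have shown
\begin{equation}\label{eq:gamma}
|\gamma_u|,|\gamma_h|\le2,\qquad0\le\gamma_{uu}\le1/\beta,\qquad|\gamma_{uh}|\le\sqrt{\gamma_{uu}/\beta},\qquad|\gamma_{uuh}|\le3\gamma_{uu}/\beta .
\end{equation}

\emph{The softmax.} Let $\E$ average over $i$ with weights proportional to $e^{\gamma_i/\beta}$. Then $\Gamma_u=\E\gamma_u$ and
\begin{equation}\label{eq:hess}
\Gamma_{uu}=\E X,\qquad X:=\gamma_{uu}+(\gamma_u-\Gamma_u)^2/\beta\ge0 .
\end{equation}
The variance of $\gamma_u$ is at most $4$, so $\Gamma_{uu}\le5/\beta$. Differentiating once more and using $\E(\gamma_u-\Gamma_u)=0$,
\[
\Gamma_{uuh}=\E\gamma_{uuh}+\frac2\beta\E\big[(\gamma_u-\Gamma_u)\gamma_{uh}\big]+\frac1\beta\E\big[X(\gamma_h-\Gamma_h)\big].
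\]
By \eqref{eq:gamma} and the AM--GM inequality, $2|(\gamma_u-\Gamma_u)\gamma_{uh}|\le X$. So the three terms are at most $3$, $1$ and $4$ times $\E X/\beta$ in absolute value. Thus $|\Gamma_{uuh}|\le8\Gamma_{uu}/\beta$. Adding the scalar terms proves Lemma~\ref{lem:qsc}.
\end{proof}

\subsection{Minimizing the Centering Objective}

We use the following result, stated after the change of variables $z\mapsto M^{1/2}z$.

\begin{theorem}[{\cite[Corollary 12]{CJJ20}}]\label{thm:ball}
Let $M\succ0$, and let $f$ be convex, $\mu$-smooth and $\nu$-quasi-self-concordant in $\norm\cdot_M$. Suppose $f$ has a minimizer $z^\star$ with $\norm{z^\star}_M\le R$ and $f(0)-f(z^\star)\le\eta_0$. A deterministic algorithm finds $z$ with $f(z)-f(z^\star)\le\eta$ using
\[
O\Big((R\nu)^{2/3}\log\frac{\eta_0}\eta\,\log^3\frac{\mu R^2(1+R\nu)}\eta\Big)
\]
gradient evaluations and linear systems in $M$ or in $\nabla^2f(z')+\lambda M$, for points $z'$ and numbers $\lambda\ge0$.
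\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
The function $\psi$ is increasing, and $\psi'(a)\to0$ as $a\to-\infty$. Also $|a_i(z)|\le\norm z_M$. With \eqref{eq:gauge}, this gives $\varphi(z)\ge3\norm z_M/R-o(\norm z_M)$ as $\norm z_M\to\infty$. So $\varphi$ has a minimizer $z^\star$. Lemma~\ref{lem:stationary} and \eqref{eq:gauge} give $\norm{z^\star}_M\le R$.

Apply Theorem~\ref{thm:ball} with $\mu=2+15/\beta$, $\nu=8/\beta$, $\eta_0=\mu R^2/2$ and $\eta=1/(2\mu R^2)$. By smoothness, the output $\zhat$ has $\norm{\nabla\varphi(\zhat)}_{M^{-1}}^2\le2\mu\eta=1/R^2$. Hence $x+\zhat$ is a center, by Lemma~\ref{lem:stationary}.

We still have to check the form of the systems. Both $a_i$ and $\gamma_i$ depend on $z$ only through $A_iz$. As a function of $A_iz$, the Hessian of $\gamma_i$ is positive definite. By \eqref{eq:hess}, $\Gamma_{uu}=\E[\gamma_{uu}+\gamma_u^2/\beta]-\Gamma_u^2/\beta$. Therefore
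\[
\nabla^2\varphi(z)+\lambda M=A^\top BA-\frac3\beta\nabla\Gamma(z)\nabla\Gamma(z)^\top
\]
for a block-diagonal $B\succ0$. Apart from a diagonal term, block $i$ is supported on $\spn\{A_ix-b_i,A_iz\}$. The left side is positive definite, because \eqref{eq:hess} gives $\Gamma_{uu}\ge\E\gamma_{uu}>0$ for $u\ne0$. So the Sherman--Morrison formula reduces each system to two solves in $A^\top BA$. This proves Lemma~\ref{lem:center}.
\end{proof}

\section{Bounding and Estimating the Scores}\label{sec:scores}

Fix a center $\xhat$ for $U$, and abbreviate $s_i=s_i(\xhat)$ and $\avg=\avg_{i\in U}$. Let $H=E+\avg\Sigma_i/s_i$, where $E$ has the form required in Definition~\ref{def:round}. In this section we assume
\begin{equation}\label{eq:gap}
\Delta\ge\frac{\eps L}{384(1+\log_2m)} .
\end{equation}
Section~\ref{sec:min} shows that this holds in every phase.

\begin{lemma}\label{lem:scores}
Scores $t_i$ with $N_i(\xhat)\preceq t_iH$ for all $i\in U$ can be computed in each of the following ways. Write $\theta=(4\avg\sqrt{t_i})^2$ and $\sigma=1+\zeta/\eps$.
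\begin{enumerate}
\item[(a)] \emph{Exact scores} take one block leverage computation and have $\theta=\Ot(\kappa\sigma)$.
\item[(b)] Let $T=(\kappa\sigma)^{1/3}+\min\{(\kappa d)^{1/7},m^{1/3}\}$. With probability at least $1-\delta$, \emph{sketched scores} are valid, take $\Ot(T)$ solves, and have $\theta=\Ot(T^3)$.
\item[(c)] On a $(K,\zeta_0)$-comparable instance, \emph{explicit scores} take no solves and have $\theta=\Ot(K(1+\zeta_0/\eps))$.
\end{enumerate}
\end{lemma}

\subsection{Typical Groups Have Small Scores}

Write $N_i(\xhat)=P_i+Q_i$, where $P_i=\Sigma_i/s_i$ and $Q_i=g_ig_i^\top/s_i^2$ with $g_i=A_i^\top(A_i\xhat-b_i)$. Define
\[
\lambda_i:=\Lambda(P_i,H),\qquad\mu_i:=\Lambda(Q_i,H),\qquad\rho_i:=(L-c_i)/s_i .
\]

\begin{lemma}\label{lem:typical}
For $i\in U$ we have $\lambda_i\le m$ and $\lambda_i+\mu_i\le\rho_i\lambda_i$. Moreover, $\avg\lambda_i=\Ot(\kappa)$ and $\avg\rho_i=\Ot(\sigma)$.
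\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Since $H\succeq P_i/|U|$, we have $\lambda_i\le m$. The projection of $A_i\xhat-b_i$ onto the range of $A_i$ has squared norm $\ell_i(\xhat)-c_i$. So $\ip{g_i,z}^2\le(\ell_i(\xhat)-c_i)\norm{A_iz}_2^2$ for all $z$. This says $Q_i\preceq(\rho_i-1)P_i$, which gives $\lambda_i+\mu_i\le\rho_i\lambda_i$.

Apply \eqref{eq:center} to the point of Lemma~\ref{lem:deep}. This gives $\avg\rho_i\le24(1+\zeta\opt/\Delta)$, which is $\Ot(\sigma)$ by \eqref{eq:gap}. Applying \eqref{eq:center} to $x^\star$ gives
\begin{equation}\label{eq:invslack}
\avg1/s_i\le24/\Delta .
\end{equation}
Hence $\Delta/(24m)\le s_i\le L$ for all $i\in U$. By \eqref{eq:gap}, we can split $U$ into $O(\log(m/\eps))$ sets on each of which the slacks lie in an interval $(s/2,s]$. For one such set $S$, we have $H\succeq\sum_{j\in S}\Sigma_j/(s|U|)$ and $P_i\preceq2\Sigma_i/s$ for $i\in S$. Therefore
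\[
\frac1{|U|}\sum_{i\in S}\lambda_i\le2\sum_{i\in S}\Lambda\Big(\Sigma_i,\sum_{j\in S}\Sigma_j\Big)\le2\kappa .
\]
Summing over the sets proves Lemma~\ref{lem:typical}.
\end{proof}

\subsection{Sketching Many Operator Norms at Once}

\begin{lemma}\label{lem:sketch}
Let $S\in\R^{d\times d}$, and let $X,Y\in\R^{d\times k}$ be independent standard Gaussian matrices. With probability at least $1-4e^{-k/4}$,
\[
\norm S_\op\le\frac4k\norm{X^\top SY}_\op\le24\norm S_\op+\frac{12}{\sqrt k}\norm S_F .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
We claim that for any fixed matrix $V$ with $d$ columns, with probability at least $1-2e^{-k/4}$,
\begin{equation}\label{eq:gauss}
\tfrac12\sqrt k\,\norm V_\op\le\norm{VY}_\op\le\norm V_F+2\sqrt k\,\norm V_\op .
\end{equation}
For the lower bound, let $u$ be a top right singular vector of $V$. Then $\norm{VY}_\op\ge\norm V_\op\norm{Y^\top u}_2$, and $\Pr[\chi_k^2\le k/4]\le(e^{3/4}/4)^{k/2}\le e^{-k/4}$. For the upper bound, $\E\norm{VY}_\op\le\norm V_F+\sqrt k\norm V_\op$ by \cite[Proposition 10.1]{HMT11}. The map $Y\mapsto\norm{VY}_\op$ is $\norm V_\op$-Lipschitz, so Gaussian concentration bounds the failure probability by $e^{-k/2}$.

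Apply \eqref{eq:gauss} with $V=S$. Then condition on $Y$ and apply it with $V=(SY)^\top$ and $X$ in place of $Y$. Since $\norm{SY}_F\le\sqrt k\norm{SY}_\op$, the second application gives
\[
\tfrac12\sqrt k\,\norm{SY}_\op\le\norm{X^\top SY}_\op\le3\sqrt k\,\norm{SY}_\op .
\]
Combining the two applications proves Lemma~\ref{lem:sketch}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
By Cauchy--Schwarz and Lemma~\ref{lem:typical},
\begin{equation}\label{eq:cs}
\big(\avg\sqrt{\rho_i\lambda_i}\big)^2\le(\avg\rho_i)(\avg\lambda_i)=\Ot(\kappa\sigma).
\end{equation}
Note that $H=A^\top WA$ for a known positive diagonal $W$.

(a) Take $t_i=\lambda_i+\mu_i$. Both $\lambda_i=\norm{A_iH^{-1}A_i^\top}_\op/s_i$ and $\mu_i=g_i^\top H^{-1}g_i/s_i^2$ can be computed from $A_iH^{-1}A_i^\top$ and the residual $A_i\xhat-b_i$. The bound on $\theta$ follows from \eqref{eq:cs}.

(b) For a width $k$, let $X'$ and $Y'$ be independent copies of $H^{-1}A^\top W^{1/2}\Xi$, where $\Xi\in\R^{n\times k}$ is standard Gaussian. They cost $2k$ solves. The matrices $X=H^{1/2}X'$ and $Y=H^{1/2}Y'$ are standard Gaussian. Set
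\[
t_i:=\min\Big\{m,\ \frac4k\norm{X'^\top P_iY'}_\op\Big\}+\frac4k\norm{X'^\top Q_iY'}_\op .
\]
These numbers can be computed from $AX'$ and $AY'$ with no further solves.\footnote{Estimates of these norms within a factor of two would change only the constants. The power method, applied to the factors $A_iX'$ and $A_iY'$, finds such estimates with $\Ot(nk)$ operations in total.}

Apply Lemma~\ref{lem:sketch} to $S_i=H^{-1/2}P_iH^{-1/2}$ and to $H^{-1/2}Q_iH^{-1/2}$, which has rank at most one. We have $\norm{S_i}_F^2\le\lambda_i\tr S_i$ and $\lambda_i\le m$. So, except with probability $8me^{-k/4}$, all $i\in U$ satisfy
\[
\lambda_i+\mu_i\le t_i\le36\rho_i\lambda_i+\min\Big\{m,\ 12\sqrt{\lambda_i\tr S_i/k}\Big\}.
\]
The left inequality says that the scores are valid. Next, $\avg\tr S_i=\tr(H^{-1}(H-E))\le d$, so $\avg\sqrt{\lambda_i\tr S_i}=\Ot(\sqrt{\kappa d})$. With \eqref{eq:cs} and the concavity of the square root,
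\begin{equation}\label{eq:theta}
\theta=\Ot\Big(\kappa\sigma+\min\big\{m,\sqrt{\kappa d/k}\big\}\Big).
\end{equation}
Start with $k=\lceil4\ln(16m/\delta)\rceil$. Double $k$, with fresh sketches, until $\theta\le k^3$. The failure probabilities sum to at most $\delta$. By \eqref{eq:theta}, the doubling stops at some $k=\Ot(T)$. It uses $O(k)$ solves in total.

(c) Let $\bar s:=1/\avg(1/s_i)$, and take $t_i=K\bar s(L-c)/s_i^2$. Comparability gives $H\succeq\Sigma_i/(K\bar s)$, so $\lambda_i\le K\bar s/s_i$. Also $\rho_i\le(L-c)/s_i$. Hence $t_i\ge\rho_i\lambda_i$, and the scores are valid. By \eqref{eq:invslack} and $L-c\le\Delta+\zeta_0\opt$,
\[
\theta=16K(L-c)/\bar s\le384K(1+\zeta_0\opt/\Delta).
\]
Now \eqref{eq:gap} finishes the proof of Lemma~\ref{lem:scores}.
\end{proof}

\section{Minimizing the Worst-Group Loss}\label{sec:min}

We analyze one phase of Algorithm~\ref{alg:main} and then add up the costs.

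\subsection{Peeling Produces a Rounding}

\begin{lemma}\label{lem:phase}
Suppose a phase starts with $L>\opt$ and a matrix $E$ satisfying (R1). Suppose also that each $x_j$ is a center for the current set $U$ and that the scores are valid. Then $J\le1+\log_2m$, and the new triple $(x,E,R)$ from Line~\ref{line:avg} has the following properties.
\begin{enumerate}
\item[(a)] $\Delta/(96J)\le L-F(x)\le\Delta$.
\item[(b)] It is a rounding of $\cC_{L'}$, where $L'=(L+F(x))/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
By Markov's inequality, each test in Line~\ref{line:remove} fails for at most a quarter of $U$. So $|U|$ at least halves at every step, and $J\le1+\log_2m$.

(a) Fix a group $i$, removed at step $j$. By \eqref{eq:invslack}, which uses only the definition of a center, $s_i(x_j)\ge1/\tau_j\ge\Delta/96$. The function $s_i$ is concave and is positive at all $J$ centers. Hence $s_i(x)\ge\Delta/(96J)$. Minimizing over $i$ gives the lower bound. The upper bound is $F(x)\ge\opt$.

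(b) Let $y,y'\in\cC_L$. By (R1) for the old matrix and by \eqref{eq:center}, $\norm{y-y'}_{H_j}^2\le97$ for each $j$. So the new $E$ satisfies (R1) on $\cC_L$, and hence on $\cC_{L'}$. It has the form $A^\top WA$ with $W$ positive and diagonal.

For (R2), again let $i$ be removed at step $j$. We claim that, at level $L$,
\begin{equation}\label{eq:transfer}
N_i(x)\preceq4J^2N_i(x_j).
\end{equation}
Take $z$ with $z^\top N_i(x_j)z\le1/4$. At the base point $x_j$ we have $|a_i(z)|\le1/2$, so
\[
2|a_i(z)|+\norm{v_i(z)}_2^2\le2|a_i(z)|-a_i(z)^2+1/4\le1 .
\]
By \eqref{eq:slack}, $s_i(x_j\pm z)\ge0$. Averaging with the other centers gives $s_i(x\pm z/J)\ge0$. At the base point $x$, this reads $2|a_i(z/J)|+\norm{v_i(z/J)}_2^2\le1$. Hence $a_i(z/J)^2+\norm{v_i(z/J)}_2^2\le1$, that is, $z^\top N_i(x)z\le J^2$. This proves \eqref{eq:transfer}.

Lowering the level to $L'$ subtracts $\frac12\min_ks_k(x)$ from every slack at $x$. Each slack keeps at least half of its value, so $N_i(x)$ grows by a factor of at most $4$. Since $N_i(x_j)\preceq\theta_jH_j$ at level $L$, at level $L'$ we get
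\[
N_i(x)\preceq16J^2\theta_jH_j\preceq16\cdot97\,J^3\theta_jE\preceq R^2E .
\]
This proves Lemma~\ref{lem:phase}.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:main}}

\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:free} and~\ref{thm:tight}(a)]
Assume for now that all scores are valid.

\emph{The first phase.} The least squares solution $x$ satisfies $F(x)\le\sum_i\ell_i(x)\le\sum_i\ell_i(x^\star)\le m\opt$. With $L=2F(x)$, we have $L/2\le\Delta\le2m\opt$ and $s_i(x)\ge L/2$. For $y,y'\in\cC_L$, we have $s_i(y)\le L$ and $\norm{A_i(y-y')}_2^2\le4L$. So the initial $E$ satisfies (R1), and $x$ is a center for every $U$. Thus Lemma~\ref{lem:phase} applies to the first phase. By its part (b) and Lemma~\ref{lem:center}, it applies to every later phase as well.

\emph{Correctness.} If the algorithm stops in Line~\ref{line:stop}, then Lemma~\ref{lem:phase}(a) gives $\Delta\le96J(L-F(x))\le\eps L/2$. Hence
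\[
F(x)\le L\le\frac{\opt}{1-\eps/2}\le(1+\eps)\opt .
\]

\emph{The number of phases.} If the algorithm does not stop, the new gap is $\Delta'=\Delta-(L-F(x))/2$. By Lemma~\ref{lem:phase}(a) and the failed stopping test,
\[
\frac{\eps L}{384J}<\frac{L-F(x)}2\le\Delta'\le\Big(1-\frac1{192J}\Big)\Delta .
\]
The lower bound shows that \eqref{eq:gap} holds in the next phase, and it clearly holds in the first. So the gap starts at most $2m\opt$ and stays above $\Omega(\eps\opt/\log m)$. By the upper bound, there are $O(\log m\log(m/\eps))$ phases. Hence Line~\ref{line:score} runs $O(\log^2m\log(m/\eps))$ times.

\emph{The cost.} Let $\bar\theta\ge1$ bound every $\theta_j$ in the run. Every rounding has $R^2=O(\bar\theta\log^3m)$. By Lemma~\ref{lem:center}, all the centers together cost $\bar\theta^{1/3}\,\mathrm{polylog}(m\bar\theta/\eps)$ solves.

Exact scores now give Theorem~\ref{thm:free}, by Lemma~\ref{lem:scores}(a).

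For Theorem~\ref{thm:main}, use Lemma~\ref{lem:scores}(b), with $\delta$ divided by the above bound on the number of calls. That bound holds up to and including the first failed call, so a union bound shows that all calls succeed with probability at least $1-\delta$. The scores and the centers then each cost $\Ot(T)$ solves, which is \eqref{eq:main}. Lemma~\ref{lem:kappa}(a) gives $T=O((r/\eps)^{1/3})$.

For Theorem~\ref{thm:tight}(a), use Lemma~\ref{lem:scores}(c). This version touches $A$ only through solves with $B\succ0$ and through $O(1)$ products with $A$ or $A^\top$ per solve. So it runs in the query model.
\end{proof}

\section{A Lower Bound for Deterministic Algorithms}\label{sec:lower}

We prove Theorem~\ref{thm:tight}(b). The hard instance hides a chain of $T+1$ groups among many irrelevant ones, and the adversary releases one link per query. The notation of this section is independent of Sections~\ref{sec:center}--\ref{sec:min}. We write $\Pi_Y$ for the orthogonal projection onto a subspace $Y$, and $e_p$ for a standard basis vector.

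Each group has one unknown row. So $A=A_0+JG$, where $A_0$ is known and has full column rank, $G\in\R^{m\times d}$ holds the unknown rows, and $J\in\R^{n\times m}$ puts them in their places.

\begin{lemma}\label{lem:adv}
Let $T\ge1$, $0<\eta<1$, $d=2T$ and $m\ge2400T^2/\eta^4$. For every deterministic algorithm that makes $T$ queries, there are orthonormal $u_1,\dots,u_T$, distinct indices $p_0=1,p_1,\dots,p_T$, and a matrix
\begin{equation}\label{eq:G}
G=\sum_{t=1}^T\alpha_tu_t^\top,\qquad\norm{\alpha_t-(e_{p_t}-e_{p_{t-1}})}_\infty\le4\eta,
\end{equation}
with the following property. If the $t$th query on the input $A_0+JG$ asks for a product $Ax$, then $\ip{u_t,x}=0$.
\end{lemma}

\subsection{Hiding the Next Link}

A solve reveals a linear image of the newest link. The next lemma shows that a little noise keeps this image from pointing to the link's position.

\begin{lemma}\label{lem:hide}
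Let $D\ge1$, $0<\eta<1$ and $m\ge150D^2/\eta^4$. Let $Y\subseteq\R^m$ have dimension at most $D$, and let $\Phi\in\R^{m\times m}$. There are $p\in[m]$ and $w\in\R^m$ such that, for $Y'=Y+\spn\{\Phi(e_p+w)\}$,
\[
\norm w_\infty\le\eta,\qquad\norm{\Pi_Yw}_2\le\eta,\qquad\norm{\Pi_{Y'}e_p}_2\le\eta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Replacing $\Phi$ by $\Pi_{Y^\perp}\Phi$ does not change $Y'$. If now $\Phi=0$, take $w=0$ and any $p$ with $\norm{\Pi_Ye_p}_2^2\le D/m$. Otherwise scale so that $\norm\Phi_F=1$.

For a uniformly random sign vector $w_0$, the mean of $\norm{\Phi w_0}_2^2-\norm{\Pi_Yw_0}_2^2/(2D)$ is at least $1/2$. Fix a $w_0$ with value at least $1/2$, and set $w=\eta w_0/\max\{1,\norm{\Pi_Yw_0}_2\}$. The first two conclusions hold, and $v=\Phi w$ satisfies $\norm v_2\ge\tau:=\eta/\sqrt{2D}$.

Summed over $p$, the quantity $\norm{\Pi_Ye_p}_2^2+\norm{\Phi e_p}_2^2+v_p^2/\norm v_2^2$ is at most $D+2$. So for some $p$, all three terms are at most $\iota^2$, where $\iota:=\sqrt{3D/m}\le\eta\tau/5$. The vector $y=v+\Phi e_p$ is orthogonal to $Y$. It has $\norm y_2\ge\norm v_2/2$ and $|y_p|\le\iota\norm v_2+\iota$. Therefore
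\[
\norm{\Pi_{Y'}e_p}_2\le\iota+\frac{|y_p|}{\norm y_2}\le3\iota+\frac{2\iota}\tau\le\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
After $t$ queries, the adversary holds $G_t=\sum_{s\le t}\alpha_su_s^\top$ and subspaces $X_t\subseteq\R^d$ and $Z_t\subseteq\R^m$ such that:
\begin{enumerate}
\item[(i)] $u_1,\dots,u_t\in X_t$, $\dim X_t\le2t$ and $\dim Z_t\le t$;
\item[(ii)] every $G$ with $G=G_t$ on $X_t$ and $G^\top=G_t^\top$ on $Z_t$ produces the answers given so far;
\item[(iii)] $\norm{\Pi_{Z_t}e_{p_t}}_2\le\eta$.
\end{enumerate}
These hold for $t=0$ with both subspaces zero.

Consider query $t+1\le T$. Choose a unit vector $u_{t+1}$ orthogonal to $X_t$, and also to $x$ if the query asks for $Ax$. This is possible because $2t+1<d$. Let $\Pi=\Pi_{Z_t^\perp}$. We will set
\[
p_{t+1}=p,\qquad\alpha_{t+1}=\Pi(e_p+w-e_{p_t}),
\]
where $p$ and $w$ come from Lemma~\ref{lem:hide}, and answer according to $G_{t+1}$. Since $u_{t+1}\perp X_t$ and $\alpha_{t+1}\perp Z_t$, the earlier answers stay correct. We must specify $Y$ and $\Phi$ without reference to $p$ or $w$. Let $Y_0=Z_t+\spn\{e_{p_0},\dots,e_{p_t}\}$. In each case below we also define vectors $x$ and $z$ such that $G_{t+1}x$ and $G_{t+1}^\top z$ certify the answer.

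\emph{A product $Ax$.} Take $z=0$, $Y=Y_0$ and $\Phi=0$.

\emph{A product $A^\top y$.} Take $x=0$, $z=J^\top y$, $Y=Y_0+\spn\{z\}$ and $\Phi=0$.

\emph{A solve with $B$ and $v$.} Write $A=A_0+JG_{t+1}$. Let $x$ be the solution and let $z=J^\top BAx$. The system reads
\[
A_0^\top B(A_0x+JG_{t+1}x)+G_{t+1}^\top z=v .
\]
Any $G$ with $Gx=G_{t+1}x$ and $G^\top z=G_{t+1}^\top z$ has the same $Ax$ and the same $z$, so $x$ also solves its system. Let $C=A_0^\top BA_0\succ0$, and define
\[
\Psi=J^\top BA_0C^{-1},\qquad\Phi_0=J^\top BJ-\Psi A_0^\top BJ .
\]
The system gives $x=C^{-1}(v-G_{t+1}^\top z-A_0^\top BJG_{t+1}x)$. Substitute this into the first term of $z=J^\top BA_0x+J^\top BJG_{t+1}x$ to get
\[
z=\Psi(v-G_{t+1}^\top z)+\Phi_0G_{t+1}x .
\]
Here $G_{t+1}^\top z\in\spn\{u_1,\dots,u_{t+1}\}$ and $G_{t+1}x\in\spn\{\alpha_1,\dots,\alpha_{t+1}\}$. So we take $\Phi=\Phi_0\Pi$ and
\[
Y=Y_0+\Psi\spn\{v,u_1,\dots,u_{t+1}\}+\Phi_0\spn\{\alpha_1,\dots,\alpha_t,\Pi e_{p_t}\}.
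\]

In all three cases $\dim Y\le4t+4\le4T$, and $z\in Y'$ for every choice of $p$ and $w$. Apply Lemma~\ref{lem:hide} with $D=4T$. Set $X_{t+1}=X_t+\spn\{u_{t+1},x\}$ and $Z_{t+1}=Z_t+\spn\{z\}$. Then (i) and (ii) hold. Property (iii) holds because $Z_{t+1}\subseteq Y'$. The index $p$ is new, since $e_{p_0},\dots,e_{p_t}\in Y$ and $\eta<1$. Finally,
\[
\alpha_{t+1}-(e_p-e_{p_t})=w-\Pi_{Z_t}w-\Pi_{Z_t}e_p+\Pi_{Z_t}e_{p_t},
\]
and each of the four terms has $\ell_\infty$ norm at most $\eta$. Taking $G=G_T$ proves Lemma~\ref{lem:adv}.
\end{proof}

\subsection{The Hard Instance}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
Let $q=\lfloor\frac1{28}(K\zeta_0/\eps)^{1/3}\rfloor$, and assume $q\ge1$. Set
\[
K'=\frac{K-1}4,\qquad h=\frac{5\eps}{\zeta_0}\le1,\qquad c=\frac{10}{\zeta_0},\qquad T=8q-1,\qquad\eta=\frac h{4\sqrt{15TK'}} .
\]
Since $K'\ge K/8$ and $(28/8)^3\ge40$, we have $(T+1)^3h\le K'$. Take $d=2T$ and $m=\lceil2400T^2/\eta^4\rceil$.

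Group $i$ consists of the rows of $I_d/\sqrt{K'}$, row $i$ of $G$, and one zero row. Its responses do not depend on $G$ and are chosen so that
\[
\ell_i(x)=\frac{\norm x_2^2}{K'}+y_i(x)^2+c,\qquad y_i(x):=1+8qh\cdot\mathbf 1[i=1]+(Gx)_i .
\]
Suppose an algorithm makes fewer than $q$ queries on all $(K,\zeta_0)$-comparable instances of this size. Cut it off after $q-1$ queries on any other input, and let $\xhat$ be its output. Pad it to $T$ queries so that query $q$ asks for $A\xhat$. Let $G$ come from Lemma~\ref{lem:adv}. Then $\ip{u_q,\xhat}=0$.

For a point $x$, write $\xi_t=\ip{u_t,x}$ for $1\le t\le T$, and put $\xi_0=8qh$ and $\xi_{T+1}=0$. The error terms in \eqref{eq:G} change each entry of $Gx$ by at most $4\eta\sqrt T\norm x_2$. So if $\norm x_2^2\le15K'$, then
\begin{equation}\label{eq:chain}
|y_{p_t}(x)-(1+\xi_t-\xi_{t+1})|\le h\ \text{ for }0\le t\le T,\qquad|y_i(x)-1|\le h\ \text{ for all other }i .
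\end{equation}

\emph{The optimum is small.} Take $x=h\sum_{t=1}^T(T+1-t)u_t$. Then $\norm x_2^2\le h^2(T+1)^3\le hK'$, and every difference $\xi_t-\xi_{t+1}$ equals $h$. By \eqref{eq:chain},
\[
\opt\le c+h+(1+2h)^2\le c+1+9h .
\]

\emph{The instance is comparable.} Each row of $G$ has norm at most $\sqrt2+4\eta\sqrt T\le2$, because $K'\ge1/4$. So $I/K'\preceq\Sigma_i\preceq(4+1/K')I=KI/K'$ for all $i$. Also $c\le c_i$ for all $i$, and $(1-\zeta_0)\opt\le(1-\zeta_0)(c+10)\le c$.

\emph{The output is poor.} If $\norm\xhat_2^2>15K'$, then $F(\xhat)\ge c+15\ge c+1+14h$. Otherwise \eqref{eq:chain} applies to $\xhat$. Since $\xi_0=8qh$ and $\xi_q=0$, some $t<q$ has $\xi_t-\xi_{t+1}\ge8h$. Then $y_{p_t}(\xhat)\ge1+7h$, and again $F(\xhat)\ge c+1+14h$. In both cases
\[
\frac{F(\xhat)}{\opt}\ge1+\frac{5h}{c+10}\ge1+\frac{h\zeta_0}4>1+\eps .
\]
So the algorithm fails on this instance, which proves Theorem~\ref{thm:tight}(b).
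\end{proof}

\end{document}
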